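# A Short Proof of a Corrected Second-Order Sufficient Condition for Variable Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main second-order sufficient condition of Wang and Wang for variable programming is false as printed, and two examples with quadratic objective pieces show this. We prove it after adding two inequalities, each weaker than an equality that the original argument needs but does not justify. Neither can be omitted. Both hold automatically when the index set is locally constant and the weights are Lagrange multipliers. The proof uses one Taylor inequality and the convexity of one function of a real variable, with no case distinction or limiting sequence. A corrected condition for constrained problems follows.

*Mathematics subject classification:* 90C30, 90C46.

*Key words:* Variable programming, Minimax problem, Second-order sufficient condition, Counterexample.

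## 1. Introduction

Let $K=\{1,\dots,k\}$. The unconstrained variable programming problem (VPI) is

$$\min_{x\in\mathbb R^n}\varphi(x),\qquad \varphi(x)=\max_{i\in I(x)}f_i(x),\tag{1.1}$$

where

$$I(x)=\{i\in K\mid q_i(x)=q(x)\},\qquad q(x)=\max_{l\in K}q_l(x).\tag{1.2}$$

The constrained problem (VPII) is

$$\min\varphi(x)\quad\text{s.t.}\quad c_j(x)\le0,\quad j\in P,\tag{1.3}$$

with $P$ finite. Throughout, the $f_i$ and $c_j$ are twice continuously differentiable and the $q_i$ are continuous.

The model and its first-order theory were developed by Jiao et al. [3,4] and by Wang and Xu [6]. In [7], Wang and Wang stated second-order conditions. Their main sufficient condition, Theorem 2.4, allows the Hessian of the Lagrangian to degenerate, and their Theorem 3.6 is its constrained counterpart. For a fixed index set, the use of nearly critical directions goes back to Dem'yanov and Malozemov [1]; see also [8, Theorem A.7]. Related minimax conditions are due to Polak and Qi [5]. We could not consult [5], and we claim no priority for the fixed-index case.

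**Theorem 2.4 of [7] cannot be proved at its printed strength, because it is false** (Examples 2.1 and 2.2). We prove it under two additional hypotheses, (M) and (U) below, neither of which can be dropped. Taylor expansion and a weighted sum of the $f_i$ already appear in [7], where directions are split into three classes and treated separately. The simplification here is that a single inequality excludes two of those classes at once, with a radius independent of the direction.

We follow the notation of [7]. Write $S(x^*,\delta)$ for the open ball of radius $\delta$ about $x^*$, and let

$$R(x^*)=\{i\in I(x^*)\mid f_i(x^*)=\varphi(x^*)\},$$

$$R'(x^*,h)=\lim_{t\to0^+}I(x^*+th)\cap R(x^*),\tag{1.4}$$

$$d\varphi(x^*,h)=\lim_{t\to0^+}\frac{\varphi(x^*+th)-\varphi(x^*)}{t}.$$

As in [7], the limit (1.4) is taken to exist; that is, the set is constant for small $t>0$.

We call $x^*$ *stationary* if $d\varphi(x^*,h)\ge0$ for all $h$. The term is not defined in [7], whose proofs use both this inequality and the multiplier equation $\sum_i\mu_i^*\nabla f_i(x^*)=0$. Our main theorem needs only the inequality, while our counterexamples satisfy both.

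**Lemma 1.1.** *If $x^*$ is stationary, then for every $h$ the set $R'(x^*,h)$ is nonempty and*

$$d\varphi(x^*,h)=\max_{i\in R'(x^*,h)}\nabla f_i(x^*)^Th.\tag{1.5}$$

*Proof.* By continuity there are $\gamma>0$ and a ball about $x^*$ on which $I(x)\subseteq I(x^*)$ and

$$f_l(x)<\varphi(x^*)-\gamma<f_i(x),\qquad l\in I(x^*)\setminus R(x^*),\quad i\in R(x^*).$$

If $R'(x^*,h)$ were empty, we would have $d\varphi(x^*,h)=-\infty$. So it is nonempty, and $\varphi(x^*+th)=\max_{i\in R'(x^*,h)}f_i(x^*+th)$ for small $t>0$. All these functions equal $\varphi(x^*)$ at $t=0$, which gives (1.5). □

## 2. Sufficient Conditions for Unconstrained Variable Programming

Given $\alpha>0$ and weights $\mu_i^*\ge0$, $i\in R(x^*)$, put

$$
\begin{aligned}
L_h(x)&=\sum_{i\in R'(x^*,h)}\mu_i^*f_i(x),\\
R''(x^*,h)&=\{i\in R'(x^*,h)\mid\nabla f_i(x^*)^Th=d\varphi(x^*,h)\},\\
H_\alpha&=\{h\mid d\varphi(x^*,h)\le\alpha\|h\|\},\\
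\widehat H_\alpha&=\{h\in H_\alpha\mid h^T\nabla^2L_h(x^*)h=0\}.
\end{aligned}\tag{2.1}
$$

In the definition of $\widehat H_\alpha$ in [7, (2.11)], the point at which the Hessian is evaluated is left unquantified. We take it to be $x^*$, as in [7, (3.16)]. The counterexamples below do not depend on this choice.

**Theorem 2.1.** *Let $x^*$ be a stationary point of (VPI). Suppose that there are weights $\mu_i^*\ge0$ and constants $\alpha,\delta,\epsilon>0$ such that*

$$h^T\nabla^2L_h(x)h\ge0,\qquad x\in S(x^*,\delta),\quad h\in H_\alpha,\tag{2.2}$$

$$\max_{i\in R''(x^*,h)}h^T\nabla^2f_i(x^*)h\ge\epsilon\|h\|^2,\qquad h\in\widehat H_\alpha,\tag{2.3}$$

$$\nabla L_h(x^*)^Th\ge0,\qquad h\in H_\alpha\setminus\widehat H_\alpha.\tag{M}$$

*Then there is an $r>0$ such that*

$$\max_{i\in R'(x^*,h)}f_i(x^*+h)>\varphi(x^*),\qquad 0<\|h\|<r.\tag{2.4}$$

*In particular, $x^*$ is a strict local minimizer of $\varphi$ on every line through $x^*$. If also*

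$$f_i(x^*+h)\le\varphi(x^*+h),\qquad i\in R'(x^*,h),\quad 0<\|h\|<\delta,\tag{U}$$

*then $x^*$ is a strict local minimizer of (VPI).*

*Proof.* Choose $r\in(0,\delta]$ so that, for all $i\in K$ and $x\in S(x^*,r)$,

$$r\|\nabla^2f_i(x)\|\le2\alpha,\qquad\|\nabla^2f_i(x)-\nabla^2f_i(x^*)\|<\epsilon.\tag{2.5}$$

Suppose that $0<\|h\|<r$ and $f_i(x^*+h)\le f_i(x^*)$ for every $i\in R'(x^*,h)$. For each $i$ in the nonempty set $R''(x^*,h)$, Taylor's formula gives a point $\xi_i\in[x^*,x^*+h]$ with

$$0\le d\varphi(x^*,h)=\nabla f_i(x^*)^Th\le-\tfrac12h^T\nabla^2f_i(\xi_i)h.\tag{2.6}$$

By (2.5), this yields both $d\varphi(x^*,h)\le\alpha\|h\|$ and $h^T\nabla^2f_i(x^*)h<\epsilon\|h\|^2$. Thus $h\in H_\alpha$, and $h\notin\widehat H_\alpha$ by (2.3).

By (2.2) and (M), the function $\ell(t)=L_h(x^*+th)$ is therefore convex on $[0,1]$, with $\ell'(0)\ge0$ and $\ell''(0)>0$. Hence $\ell(1)>\ell(0)$. This is impossible, since no summand of $L_h$ is larger at $x^*+h$ than at $x^*$. So (2.4) holds.

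The assertion about lines follows because $R'(x^*,th)=R'(x^*,h)\subseteq I(x^*+th)$ for small $t>0$. The last assertion is (2.4) combined with (U). □

**Remark 2.1.** Theorem 2.4 of [7] is the last assertion of Theorem 2.1 with (M) and (U) deleted, and with weights that sum to one and are supported on $\bigcup_{\|h\|=1}R'(x^*,h)$. The proof in [7] relies on equality in both added conditions.

- It asserts $\nabla L_h(x^*)^Th=0$ in its (2.13). This does not follow from the multiplier equation, because $L_h$ contains only some of the terms.
- It starts from $\varphi(x^*+th)=\max_{i\in R'(x^*,h)}f_i(x^*+th)$. This is valid for $t$ below a threshold depending on $h$, but the conclusion requires it on a whole ball.

Condition (U) can be avoided by using the indices that are active at the point $x^*+h$ itself.

**Theorem 2.2.** *For $0<\|h\|<\delta$, suppose that $A(h)=I(x^*+h)\cap R(x^*)$ is nonempty and that*

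$$d(h)=\max_{i\in A(h)}\nabla f_i(x^*)^Th\ge0.$$

*Replace $R'(x^*,h)$ by $A(h)$ and $d\varphi(x^*,h)$ by $d(h)$ in (2.1). If (2.2), (2.3) and (M) then hold for $0<\|h\|<\delta$, the point $x^*$ is a strict local minimizer of (VPI). The limit (1.4) need not exist.*

*Proof.* The proof of (2.4) concerns one vector $h$. It uses only that the index set is a nonempty subset of $R(x^*)$ and that the maximum in (1.5) is nonnegative. It therefore applies to $A(h)$ and gives

$$\varphi(x^*+h)\ge\max_{i\in A(h)}f_i(x^*+h)>\varphi(x^*),\qquad 0<\|h\|<r.\qquad\square$$

For the ordinary minimax problem, (M) and (U) are not needed as hypotheses.

**Corollary 2.1.** *Let $I(x)$ be constant near $x^*$. Let $\mu_i^*\ge0$, $i\in R(x^*)$, sum to one and satisfy $\sum_i\mu_i^*\nabla f_i(x^*)=0$. Then (2.2) and (2.3) imply that $x^*$ is a strict local minimizer of (VPI).*

*Proof.* Here $R'(x^*,h)=R(x^*)$, so $\nabla L_h(x^*)=0$ and (M) holds. Condition (U) holds after decreasing $\delta$. The point is stationary because $d\varphi(x^*,h)=\max_{i\in R(x^*)}\nabla f_i(x^*)^Th$ is at least the $\mu^*$-average of these numbers, which is zero. □

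The next result corrects the nondegenerate condition [7, Theorem 2.3].

**Corollary 2.2.** *Let $x^*$ be stationary, let (M) and (U) hold, and suppose that*

$$h^T\nabla^2L_h(x^*)h\ge\epsilon\|h\|^2\tag{2.7}$$

*for all $h\in H_\alpha$. Then $x^*$ is a strict local minimizer of (VPI). If $I$ and $\mu^*$ are as in Corollary 2.1, it suffices to assume (2.7) on the critical cone $H=\{h\mid d\varphi(x^*,h)=0\}$.*

*Proof.* We have $\widehat H_\alpha=\{0\}$, so (2.3) holds. Continuity of the finitely many Hessians gives (2.2) for a smaller $\delta$, and Theorem 2.1 applies.

In the second case, $L=L_h$ is independent of $h$, and $d\varphi(x^*,\cdot)$ is continuous. The latter function is positive on the compact set of unit vectors with $h^T\nabla^2L(x^*)h\le\epsilon/2$, so it exceeds some $\alpha>0$ there. Thus (2.7) holds on $H_\alpha$ with $\epsilon/2$ in place of $\epsilon$. □

**Example 2.1** ((U) cannot be omitted). The mechanism is that of Peano's function [2], which has a local minimum at the origin on every line through it, but not in the plane. On $\mathbb R^2$ take

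$$f_1=\|x\|^2+x_2,\qquad f_2=\|x\|^2-x_2,\qquad q_1=x_2,\qquad q_2=3x_1^2,$$

with $x^*=0$ and $\mu^*=(\frac12,\frac12)$. For $h\ne0$,

$$R'(0,h)=\begin{cases}\{1\},&h_2>0,\\ \{2\},&h_2\le0.\end{cases}$$

Hence $d\varphi(0,h)=|h_2|$, and the multiplier equation holds. For all $x$, all $h\ne0$ and $i=1,2$,

$$h^T\nabla^2L_h(x)h=\|h\|^2,\qquad h^T\nabla^2f_i(x)h=2\|h\|^2,\qquad\nabla L_h(0)^Th=\tfrac12|h_2|.$$

So (2.2), (2.3), (2.7) and (M) hold with $\epsilon=1$ and any $\alpha,\delta$. But for $0<|t|<\frac12$ we have $I(t,2t^2)=\{2\}$ and

$$\varphi(t,2t^2)=-t^2+4t^4<0=\varphi(0).$$

The origin is not a local minimizer. This disproves Theorems 2.3 and 2.4 of [7], and also its Theorem 2.5, since the $f_i$ are convex. Here $\varphi$ is continuous at the origin, and the problem is regular there in the sense of [7], that is, $\bigcup_{\|h\|=1}R'(0,h)=R(0)$.

**Example 2.2** ((M) cannot be omitted). On $\mathbb R$ take

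$$f_1=-x^2,\quad f_2=x^2-x,\quad f_3=x^2+x,\qquad q_1=|x|,\quad q_2=x,\quad q_3=-x,$$

with $x^*=0$ and $\mu^*=(0,\frac12,\frac12)$. Then $I(x)=\{1,2\}$ for $x>0$ and $I(x)=\{1,3\}$ for $x<0$. Thus (U) holds, and

$$\varphi(x)=\max\{-x^2,\ x^2-|x|\}=-x^2,\qquad|x|\le\tfrac12.$$

The origin is stationary and the multiplier equation holds. For $h\ne0$ we have $L_h''\equiv1$, so $\widehat H_\alpha=\{0\}$ and (2.2), (2.3) hold. Nevertheless the origin is a strict local *maximizer*. Condition (M) fails because $L_h'(0)h=-|h|/2$.

**Example 2.3** (in general, $H$ cannot replace $H_\alpha$ in Corollary 2.2). On $\mathbb R^2$ take

$$f_1=x_2-x_1^2,\qquad f_2=-x_2-x_1^2,\qquad f_3=x_1,\qquad f_4=-x_1,$$

$$q_1=x_2,\qquad q_2=-x_2,\qquad q_3=q_4=0,$$

with $x^*=0$ and $\mu^*=(\frac12,\frac12,0,0)$. The index set is constant on open rays from the origin, so (U) holds. Also $\nabla L_h(0)^Th=|h_2|/2$, so (M) holds.

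The derivative $d\varphi(0,h)$ equals $|h_2|$ if $h_2\ne0$, and $|h_1|$ if $h_2=0$. Hence $H=\{0\}$, and (2.7) holds trivially on $H$. Yet $\varphi(t,t^3)=t^3-t^2<0$ for $0<t<1$.

**Remark 2.2.** Condition (U) holds for small $\delta$ whenever the $q_i$ are piecewise affine with finitely many pieces. Indeed, for all sufficiently small $h$, the set $I(x^*+th)$ is then independent of $t\in(0,1]$. At a stationary point, the inequality in (M) holds whenever $R'(x^*,h)$ is a singleton. It also holds whenever $\mu^*$ satisfies the multiplier equation and is supported in $R'(x^*,h)$.

**Remark 2.3.** Theorem 2.1 applies even when quadratic growth fails. Take $q_1=q_2=0$, $f_{1,2}=x_2^2\pm(x_2+x_1^2)$, $x^*=0$ and $\mu^*=(\frac12,\frac12)$. Then $L_h=x_2^2$, the set $\widehat H_\alpha$ is the line $h_2=0$, and (2.3) holds with $\epsilon=2$. So Corollary 2.1 applies, although $\varphi(t,-t^2)=t^4$.

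## 3. Sufficient Conditions for Constrained Variable Programming

Let $x^*$ be feasible for (VPII), and regard $K$ and $P$ as disjoint. We use the standard reduction, employed also in [7, Section 3], to the function

$$\psi(x)=\max\Big\{\varphi(x)-\varphi(x^*),\ \max_{j\in P}c_j(x)\Big\}.$$

Put $g_i=f_i-\varphi(x^*)$ for $i\in K$ and $g_j=c_j$ for $j\in P$. Let $J=\{j\in P\mid c_j(x^*)=0\}$. For weights $\mu_i^*,\lambda_j^*\ge0$, define

$$\Lambda_h=\sum_{i\in R'(x^*,h)}\mu_i^*g_i+\sum_{j\in J}\lambda_j^*g_j,$$

$$N(h)=\{s\in R'(x^*,h)\cup J\mid\nabla g_s(x^*)^Th=d\psi(x^*,h)\}.$$

**Theorem 3.1.** *Let $x^*$ be feasible, with $d\psi(x^*,h)\ge0$ for all $h$. Suppose that there are nonnegative weights and constants $\alpha,\delta,\epsilon>0$ such that (U) holds and every $h$ with $d\psi(x^*,h)\le\alpha\|h\|$ satisfies:*

1. *$h^T\nabla^2\Lambda_h(x)h\ge0$ for all $x\in S(x^*,\delta)$;*
2. *if $h^T\nabla^2\Lambda_h(x^*)h=0$, then $\max_{s\in N(h)}h^T\nabla^2g_s(x^*)h\ge\epsilon\|h\|^2$;*
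3. *if $h^T\nabla^2\Lambda_h(x^*)h>0$, then $\nabla\Lambda_h(x^*)^Th\ge0$.*

*Then $x^*$ is a strict local minimizer of (VPII).*

*Proof.* Set $q_j=q$ for $j\in P$. The problem (VPI) with data $(g_s,q_s)$, $s\in K\cup P$, has index set $I(x)\cup P$ and objective $\psi$. Its sets (1.4) are $R'(x^*,h)\cup J$. Conditions 1–3 are (2.2), (2.3) and (M) for this problem, and (U) for $\varphi$ implies (U) for $\psi$.

By Theorem 2.1, $\psi(x)>\psi(x^*)=0$ for all $x\ne x^*$ near $x^*$. If such an $x$ is feasible, then every $c_j(x)\le0$, so $\varphi(x)>\varphi(x^*)$. □

Theorem 3.1 differs from [7, Theorem 3.6] in two ways. It adds (U) and condition 3, and it tests degeneracy in condition 2 with the whole sum $\Lambda_h$, whereas [7, (3.16)] sums only over $N(h)$. The following examples show why changes of both kinds are needed.

**Example 3.1.** Add the constraint $c_1=\|x\|^2-x_2\le0$ to Example 2.1, and take $\mu^*=(1,0)$, $\lambda_1^*=1$. The multiplier equation $\nabla f_1(0)+\nabla c_1(0)=0$ holds, and $d\psi(0,h)=|h_2|$. The Hessians of $f_1,f_2,c_1$ are all twice the identity, so $h^T\nabla^2\Lambda_h(x)h\ge2\|h\|^2$.

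Thus the hypotheses of Theorems 3.5 and 3.6 and Corollary 3.1 of [7] are satisfied. But the points $(t,2t^2)$, $0<|t|<\frac12$, are feasible and have $\varphi<0$. All three statements are therefore false.

**Example 3.2.** Let $k=1$, $f_1=x_2-x_1^2$ and $c_1=-f_1$, with $x^*=0$, $\mu_1^*=\lambda_1^*=1$ and $\alpha=\frac12$. Then $d\psi(0,h)=|h_2|$ and $\Lambda_h\equiv0$. Conditions (U), 1 and 3 hold.

If $0<|h_2|\le\alpha\|h\|$, then $h_1\neq0$, and the weighted sum of $h^T\nabla^2g_s(0)h$ over $N(h)$ alone is $\pm2h_1^2\ne0$. So [7, (3.16)] requires the inequality in condition 2 only for $h_2=0$, where it holds with $\epsilon=2$. However, every point $(t,t^2)$ is feasible with $f_1=0$, so the origin is not a strict local minimizer.

## References

[1] V.F. Dem'yanov and V.N. Malozemov, *Introduction to Minimax*, John Wiley, New York, 1974.

[2] A. Genocchi and G. Peano, *Calcolo differenziale e principii di calcolo integrale*, Bocca, Turin, 1884.

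[3] Y.-C. Jiao, Y. Leung, Z.-B. Xu and J.-S. Zhang, Variable programming: a generalized minimax problem. Part I: models and theory, *Comput. Optim. Appl.*, **30** (2005), 229–261.

[4] Y.-C. Jiao, Y. Leung, Z.-B. Xu and J.-S. Zhang, Variable programming: a generalized minimax problem. Part II: algorithms, *Comput. Optim. Appl.*, **30** (2005), 263–295.

[5] E. Polak and L. Qi, Some optimality conditions for minimax problems and nonlinear programs, in *Numerical Linear Algebra and Optimization*, Science Press, Beijing/New York, 2004, 42–55.

[6] C.-L. Wang and Z.-B. Xu, Necessary conditions and sufficient conditions for non-decomposable two-stage minimax optimizations, in *Numerical Linear Algebra and Optimization*, Science Press, Beijing/New York, 2004, 100–109.

[7] Y. Wang and C. Wang, The second-order optimality conditions for variable programming, *J. Comput. Math.*, **26** (2008), 756–766.

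[8] G. Zhang, P. Poupart and Y. Yu, Optimality and stability in non-convex smooth games, arXiv:2002.11875.
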